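# The Number of Cost Evaluations Needed to Partition a Delay Requirement on a Multicast Tree

Claude

*Autonomous unpublished manuscript*

Abstract—**Lorenz and Orda showed that an integer delay bound $D$ can be optimally partitioned on a multicast tree in polynomial time when the link costs are convex and nonincreasing. We determine, up to an absolute constant, how many evaluations of finite-valued link costs this takes in the worst case. For every tree $T$ with at least two links and one link out of the source, the answer is $\Theta(\sum_{l\in T}\log(2+D/|T_l|))$, where $|T_l|$ is the number of links in the sub-tree that starts with $l$. The lower bound holds for randomized algorithms with unlimited computing power. A deterministic polynomial algorithm attains it, whatever the magnitude of the costs. Multicast is thus strictly harder than unicast, already at depth two. We also obtain tight bounds for heterogeneous groups, and show that $O(n\log U)$ evaluations suffice for separable convex integer programs with totally unimodular constraints and $n$ variables in $\{0,\dots,U\}$, $U\ge2$. The bounds are tight for evaluations; the optimal running time is not determined.**

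Keywords—**QoS partitioning, Multicast, Convex costs, Query complexity, Lower bounds.**

## I. Introduction

A network that promises an end-to-end delay must divide the promise among its links. Each link charges more for a tighter share, and its charges depend on local conditions. Whoever computes the division must therefore ask the links what particular shares would cost. The number of such questions measures how much of the network's state must be collected, and it bounds from below the running time of any sequential algorithm that accesses costs by evaluation.

Lorenz and Orda [9] formulated this task as Problem OPQ on unicast paths and Problem MOPQ on multicast trees. For convex costs, they solved MOPQ in time $O(n^2t\log(D/n))$ on a tree with $n$ links and depth $t$. Paths require only $O(n\log(2+D/n))$, by a result of Frederickson and Johnson [3]. This raises the question of how close multicast can come to unicast, and how the answer depends on the topology.

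In this paper we settle the question for cost evaluations. On every tree with at least two links and a single link out of the source, the necessary and sufficient number is

$$\Theta\Big(\sum_{l\in T}\log\big(2+D/|T_l|\big)\Big). \tag{1}$$

The lower bound is not a count of possible answers. On a tree of depth two, the answer is determined by a single number in $\{0,\dots,D\}$. Yet finding that number takes $\Omega(n\log D)$ evaluations, even with randomization. The upper bound comes from interleaving $n$ bisection searches, one per link. The algorithm cannot tell which searches are in the right place, but it weights them so that the misplaced work is paid for by the rest.

Earlier lower bounds for resource allocation restrict the computation. The algorithm of [3] is optimal in the comparison model, and Hochbaum [4] gave bounds in the comparison and algebraic tree models. As observed in [9], multicast partitioning lies outside that family of problems. In terms of node delays it is a convex dual network flow problem, which the algorithm of Ahuja, Hochbaum and Orlin [1] solves in time $O(n^2\log n\log(nD))$. For general totally unimodular constraints, the scaling method of Hochbaum and Shanthikumar [5] uses $O(n)$ grid points per variable at each scale, hence $O(n^2\log U)$ evaluations. Later studies of QoS partitioning, e.g., [10], [13], mainly address more general costs through pseudo-polynomial and approximate solutions.

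The closest result on evaluations is due to Dong, Jiang, Lee, Padmanabhan and Ye [2]. They minimize a sum of $n$ Lipschitz convex functions, each depending on a bounded number of variables, with $O(n\log(n/\epsilon))$ subgradient queries. Their method also chooses adaptively which summand to query. Its guarantee is an additive error, so the number of queries needed for an exact optimum grows with the precision of the costs. Their lower bound, like those of Woodworth and Srebro [15] for finite sums, is not for a prescribed topology. Our upper bound is exact and independent of the costs, and our lower bound matches it on each tree.

Several ingredients are classical: hiding a minimizer in nested intervals [12], additive secret sharing [6], the monotonicity inequality for nonlinear networks [11], and the optimality condition of proportional fairness [7]. Our contributions are a convex realization of secret sharing at all scales simultaneously, and the rule that schedules the searches.

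Section II states the model. Section III proves the lower bound, and Section IV presents the matching algorithm. Section V considers dynamic implementation and general constraints. Section VI concludes.

## II. Model and Problems

Logarithms are to base two, and all asymptotic notation hides absolute constants only.

### A. Delay Requirements

The tree $T$ has $n\ge2$ links, directed away from a source $s$. As in [9], a single link $r$ leaves $s$. The sub-tree $T_l$ consists of $l$ and all links below it. A link is a *leaf* if $|T_l|=1$, and is *inner* otherwise. The head of an inner link is an *inner node*.

Each member $m\neq s$ of the multicast group has an integer requirement $D_m\ge1$, and the head of every leaf is a member. Let $D=\max_m D_m$. The group is *homogeneous* if all requirements equal $D$. For $v\ne s$, let $\bar D_v$ be the smallest requirement of a member at or below $v$.

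For $x\in\mathbb R^T$, let $p_v(x)$ be the sum of $x_l$ along the path from $s$ to $v$. The *feasible partitions* are the integer points of

$$K=\{x\ge0:\ p_v(x)\le\bar D_v\ \text{ for all }v\ne s\}.$$

A partition is *tight* if $p_v(x)=D_v$ for every leaf $(u,v)$.

### B. Cost Functions

Each link has a finite, convex, nonincreasing cost $c_l:\{0,\dots,D\}\to\mathbb R$. An algorithm is given the tree and the requirements. It learns about the costs only through *evaluations*, each of which returns one chosen value $c_l(x)$.

### C. Problem Formulation

*Problem MOPQ [9]:* Find a feasible partition that minimizes $\sum_l c_l(x_l)$.

Fix the tree and the requirements. Let $Q$ be the least number such that some randomized algorithm makes at most $Q$ evaluations and, for every choice of costs, solves MOPQ with probability at least $2/3$. We shall show that $Q=\Theta(H)$, where $H=n+H_{\rm in}+H_{\rm leaf}$ and

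$$H_{\rm in}=\max_{x\in K}\sum_{l\text{ inner}}\log(1+x_l),\qquad H_{\rm leaf}=\sum_{(u,v)\text{ leaf}}\log(1+\bar D_u).$$

The next lemma, proved in the appendix, connects $H$ with (1).

**Lemma 1:** For a homogeneous group, $H=\Theta(\sum_l\log(2+D/|T_l|))$.

### D. Example

On a path, the sub-tree sizes are $1,\dots,n$. Since $\sum_{h=1}^n\log(n/h)=O(n)$, expression (1) is $\Theta(n\log(2+D/n))$. On a tree in which a constant fraction of the links are leaves, it is $\Theta(n\log(2+D))$.

For $D=2n$, a path therefore takes $\Theta(n)$ evaluations, whereas a tree of depth two takes $\Theta(n\log n)$. In particular, no multicast bound of the form $f(t)\,n\log(2+D/n)$ is possible, for any function $f$ of the depth.

## III. Lower Bound for Problem MOPQ

We first show that a tree can encode convex functions that need not be monotone. We then construct functions whose minimizers are hard to find, and place them on the given tree.

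### A. Embedding

**Lemma 2:** For each link $l$, let $g_l:\mathbb Z\to\mathbb Z$ be convex, with $|g_l(x+1)-g_l(x)|<P$ for a known integer $P$. There are convex decreasing costs for which every optimal partition minimizes

$$F(x)=\sum_{l\text{ inner}}g_l(x_l)+\sum_{l=(u,v)\text{ leaf}}g_l(p_u(x))$$

over all feasible partitions. An evaluation of $c_l$ can be answered by one evaluation of $g_l$.

*Proof:* Let $L_l$ be the number of leaves in $T_l$. Set

$$c_l(x)=\begin{cases}PL_l(D-x)+g_l(x)&l\text{ inner},\\ P(D-x)+g_l(D_v-x)&l=(u,v)\text{ a leaf}.\end{cases}$$

These costs are convex and strictly decreasing, so every optimal partition is tight. On tight partitions, $\sum_lL_lx_l=\sum_{(u,v)\text{ leaf}}D_v$, and $D_v-x_l=p_u(x)$ for each leaf $l=(u,v)$. The total cost is thus $F(x)$ plus a constant. Finally, any feasible partition can be made tight by raising its leaf allocations, which does not change $F$. ∎

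### B. Hiding a Minimizer

Fix integers $m,d\ge1$ and let $X=\{0,\dots,2^d-1\}$. For $1\le j\le d$, a *block* of level $j$ is a set $I=\{a2^j,\dots,(a+1)2^j-1\}\subseteq X$, with $a$ an integer. We write $j(I)$ for its level and $\mu_I$ for its midpoint, which is a half-integer. Put

$$R=24m^2,\qquad W=2^{d+2}mR.$$

Independently for each block $I$, draw a uniform sign $\sigma_I\in\{-1,1\}$ and independent uniform integers $s_{1,I},\dots,s_{m-1,I}\in[-R,R]$. Define the last *share* $s_{m,I}$ by

$$\sum_{i=1}^m s_{i,I}=m\sigma_I. \tag{2}$$

An *$(m,d)$-system* consists of the $m$ random integer-valued functions

$$g_i(x)=\sum_{I\ni x}W^{j(I)}\big(2|x-\mu_I|+2s_{i,I}(x-\mu_I)\big),\qquad x\in X. \tag{3}$$

The *selected half* of $I$ is the half on which $\sigma_I(x-\mu_I)<0$. Starting from $I_d=X$ and repeatedly passing to the selected half gives blocks $I_d\supset\dots\supset I_1$, and finally a point $z$.

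**Lemma 3:** Each $g_i$ is convex and satisfies $|g_i|\le W^{d+1}/2$. The sum $\sum_i g_i$ vanishes at $z$ and is positive elsewhere on $X$.

*Proof:* Every share satisfies $1+|s_{i,I}|\le mR$. Each parenthesis in (3) therefore has absolute value at most $2^dmR=W/4$. A point lies in one block of each level, which gives the bound on $|g_i|$.

Consider $g_i(x-1)-2g_i(x)+g_i(x+1)$, where $x\pm1\in X$. Let $J$ be the smallest block containing the three points, and let $j$ be its level. By minimality, $\mu_J=x\pm\frac12$, so $J$ contributes exactly $2W^j$. Any higher block that meets $J$ contains it in one half. Its term is affine on $J$ and contributes zero. The lower levels contribute, in absolute value, at most

$$\sum_{j'<j}4\cdot\frac W4\cdot W^{j'}\le2W^j.$$

Hence $g_i$ is convex.

By (2),

$$\sum_i g_i(x)=2m\sum_{I\ni x}W^{j(I)}\big(|x-\mu_I|+\sigma_I(x-\mu_I)\big).$$

Each term is zero on the selected half of its block and positive on the other half. The only point that lies in the selected half of every block containing it is $z$. ∎

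We extend each $g_i$ to $\mathbb Z$ with slope $-W^{d+1}$ to the left of $X$ and $W^{d+1}$ to the right. It remains convex, and $z$ remains the unique minimizer of the sum. An evaluation outside $X$ is equivalent to one at the nearest end of $X$, so we may assume that all evaluations are in $X$.

The next lemma is the core of the lower bound. Until all $m$ functions have been evaluated within a block, its sign is almost perfectly hidden.

**Lemma 4:** Consider independent systems with parameters $(m_a,d_a)$, and let $S=\sum_a m_ad_a$. Suppose that an algorithm makes at most $q$ evaluations and, with probability at least $2/3$, finds the points $z$ of all the systems. Then $q\ge S/8$.

*Proof:* By fixing its random choices, we may assume that the algorithm is deterministic and succeeds with probability $\gamma\ge2/3$ over the systems. We may also assume that each announced point lies in the corresponding set $X$. After the algorithm stops, let it evaluate every function at the point announced for its system. This adds $S_0=\sum_a m_a\le S$ evaluations.

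A *slot* consists of a system, say with parameters $(m,d)$, a level $1\le j\le d$, and an index $1\le k\le m$. There are $S$ slots. Consider the $k$th evaluation in that system whose argument lies in $I_j$, if there is one. The slot is a *hit* if the argument lies in the selected half of $I_j$, and a *miss* if it lies in the other half. We claim that every slot satisfies

$$\Pr[\text{hit}]\le\Pr[\text{miss}]+\tfrac1{12}. \tag{4}$$

Call an outcome *exceptional* if $|s_{i,I_j}|>R-2m$ for some $i<m$. The block $I_j$ depends only on signs of higher levels, so the probability of this is at most $4m(m-1)/(2R+1)\le1/12$.

Take a nonexceptional outcome in which the slot is a hit, and write $I=I_j$. Fewer than $m$ evaluations fell in $I$ before the one in question. Let $i$ be the least index such that $g_i$ had not yet been evaluated in $I$. Make the replacement

$$(\sigma_I,\ s_{i,I})\ \longmapsto\ (-\sigma_I,\ s_{i,I}-2m\sigma_I).$$

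This preserves (2) and keeps the first $m-1$ shares in $[-R,R]$, so it produces another outcome of the same probability. The block $I_j$ is unchanged, and the only values on $X$ that change are those of $g_i$ on $I$. The algorithm therefore receives the same answers before the evaluation in question, and chooses the same argument for it. The slot is now a miss. Applying the same rule to the new outcome recovers $I$, $i$ and the old outcome, so the map is injective. This proves (4).

Let $Y$ and $Z$ be the numbers of hits and misses. An evaluation causes at most one miss, at the level where its argument leaves the chain $I_d\supset\dots\supset I_1\supset\{z\}$. On success, the added evaluations cause none. Thus

$$\mathbb E Z\le q+(1-\gamma)S_0.$$

The added evaluations ensure that $Y+Z=S$ on success. They also ensure that $Y+Z\ge S_0$ always, by filling the slots of the top levels. Summing (4) over the slots gives

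$$\gamma S+(1-\gamma)S_0\le2\,\mathbb EZ+\frac S{12}\le2q+2(1-\gamma)S_0+\frac S{12}.$$

Since $S_0\le S$, we get $2q\ge(2\gamma-1-\frac1{12})S\ge S/4$. ∎

### C. Application to a Given Tree

We use three families of instances. In each, Lemma 2 is applied with a value of $P$ that does not depend on the random choices. Let $n'$ be the number of inner links.

**Lemma 5:** $H_{\rm in}\le8Q+n'$.

*Proof:* Let $y\in K$ attain $H_{\rm in}$, and put $d_l=\lfloor\log(1+y_l)\rfloor$ for each inner link. If $d_l\ge1$, let $g_l$ be an independent $(1,d_l)$-system, with minimizer $z_l$. Otherwise, let $g_l(x)=x$ and $z_l=0$. On the leaves, let $g_l=0$.

Since $0\le z_l\le y_l$, the allocations $z_l$ are jointly feasible. Hence every minimizer of $F$ has $x_l=z_l$ on all inner links. Lemma 4 gives $8Q\ge\sum_l d_l\ge H_{\rm in}-n'$. ∎

**Lemma 6:** $H_{\rm leaf}\le24Q$.

*Proof:* Define the *class* of an inner node $u$ to be $\lfloor\log\bar D_u\rfloor$. Classes do not decrease away from the source. A *cluster* is a maximal connected set of inner nodes of one class. (A homogeneous group has a single cluster.) For class $k$, let

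$$d(k)=\max\{1,k-1\},\qquad X_k=\{2^k-2^{d(k)}+1,\dots,2^k\}.$$

Thus $X_0=\{0,1\}$, $X_1=\{1,2\}$, $X_2=\{3,4\}$, and in general $\max X_k\le\min X_{k+1}$.

Suppose that $m\ge1$ leaves have their tails in a cluster $C$ of class $k$. Assign to them the functions of an independent $(m,d(k))$-system, translated from $X$ to $X_k$. Let $g^C$ be their sum and $z_C\in X_k$ its minimizer. For a cluster with no such leaves, put $g^C=0$ and $z_C=2^k$.

Let $G$ be a fixed integer bound on the absolute slopes of the leaf functions. Set $g_l(x)=(nG+1)x$ on links with both ends in one cluster, and $g_l=0$ on the remaining inner links. For a feasible $x$, let $\xi$ be its total allocation to links within clusters. If $u_C$ is the top node of $C$, then $0\le p_u-p_{u_C}\le\xi$ for all $u\in C$. Consequently,

$$F(x)\ge\xi+\sum_C g^C(p_{u_C}(x))\ge0.$$

The value zero is attained by setting $p_u=z_C$ for all $u\in C$. This is feasible, because these delays do not decrease away from the source and $0\le z_C\le2^k\le\bar D_u$. Every optimal partition therefore reveals the minimizer of every system.

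A node $u$ of class $k$ has $\log(1+\bar D_u)\le k+1\le3d(k)$. Lemma 4 thus applies with $S\ge H_{\rm leaf}/3$. ∎

**Lemma 7:** $n'\le3Q$.

*Proof:* Choose an inner link $e$ uniformly at random. Let $g_e(x)=-x$, let $g_l(x)=x$ on the other inner links, and let $g_l=0$ on the leaves. In an optimal partition, $e$ is the only inner link with a positive allocation.

Run a deterministic algorithm for at most $Q$ evaluations, answering as if $g_l(x)=x$ on all inner links. The true run is the same unless $e$ is one of the links evaluated. The algorithm therefore succeeds for at most $Q+1$ choices of $e$. By averaging, $Q+1\ge2n'/3$. Lemma 6 implies $Q\ge1$, and the claim follows. ∎

**Theorem 1:** For every tree and every set of requirements as in Section II, $Q\ge H/62$. This holds even if the costs are integers of $O(\log^2(nD))$ bits.

*Proof:* Each leaf contributes at least one to $H_{\rm leaf}$, so $n\le n'+H_{\rm leaf}\le27Q$. Also, $H_{\rm in}\le11Q$ and $H_{\rm leaf}\le24Q$. All systems used have $m\le n$ and $d\le\log(1+D)$, so $\log W^{d+1}=O(\log^2(nD))$. ∎

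*Remark 1:* Suppose that, in a distributed protocol, each link evaluates its cost a bounded number of times per time unit. By Theorem 1, the protocol needs $\Omega(\log D)$ time on a homogeneous tree of depth two. The distributed bound $O(t^3\log(D/n))$ stated in [9, Section IV-D] thus cannot hold for such protocols when $D=2n$ and $n$ is large. That bound does not account for the first scaling phase, which uses steps of size $D/n$ and may need about $n$ of them.

## IV. A Matching Solution

The algorithm does not use the tree structure, so we present it for an arbitrary nonempty polytope $K\subseteq\mathbb R_+^n$. The costs are finite convex functions on the nonnegative integers, not necessarily monotone. A cost given on $\{0,\dots,D\}$ is continued with its last slope, at the price of two evaluations. We interpolate linearly between integers and minimize $c(x)=\sum_lc_l(x_l)$ over $K$. Integrality is restored in Section IV-D.

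### A. Notations

Let $c_l^-$ and $c_l^+$ be the left and right derivatives of $c_l$, with $c_l^-(0)=-\infty$. The subdifferential $\partial c_l(x)$ is the set of reals between them. A point $x\in K$ minimizes $c$ if and only if there is a vector $\lambda$ with

$$\lambda_l\in\partial c_l(x_l)\ \text{ for all }l,\qquad \lambda\cdot(x'-x)\ge0\ \text{ for all }x'\in K. \tag{5}$$

This is the standard optimality condition for a finite convex function on a polyhedron [14, Theorem 23.8]. It applies equally to the surrogates defined below.

To *probe* link $l$ at an integer $q$ is to evaluate $c_l$ at $q-1$ (if $q>0$), $q$ and $q+1$. This reveals $c_l^\pm(q)$. The largest probed point $w_l$ is the *wall* of the link. An interval $[a,b]$ between consecutive probed points is a *gap*, of length $\ell=b-a$ and height $\eta=c_l^-(b)-c_l^+(a)\ge0$. A gap of length one has height zero.

The *surrogate* $\tilde c_l$ is the continuous convex function on $[0,w_l]$ with $\tilde c_l(0)=0$ whose derivative on each gap $[a,b]$ rises linearly from $c_l^+(a)$ to $c_l^-(b)$. It is infinite outside $[0,w_l]$. At a probed point below the wall, $\partial\tilde c_l$ equals $\partial c_l$. At the wall, it equals $[c_l^-(w_l),\infty)$.

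Given $x_l$ and $\lambda_l\in\partial\tilde c_l(x_l)$, we define the *weight* $\omega_l$ and the *target* of link $l$ as follows.

- If $x_l=a+\theta\ell$ lies in a gap $[a,b]$, with $0<\theta<1$, then $\omega_l=\theta(1-\theta)\ell\eta$. The target is that gap.
- If $x_l=w_l$ and $\lambda_l>c_l^+(w_l)$, then $\omega_l=w_l(\lambda_l-c_l^+(w_l))$. The target is the wall.
- Otherwise, $\omega_l=0$.

The cost $c_l$ is linear on a gap of height zero. Hence, in all cases,

$$\omega_l=0\quad\Longrightarrow\quad\lambda_l\in\partial c_l(x_l). \tag{6}$$

### B. The Algorithm

Algorithm CREDIT (Fig. 1) receives *scales* $\kappa_l\in\{1,2,4,\dots\}$ such that $K$ contains a point $x\le\kappa$. Each gap and each wall position has its own credit, which is zero when it is created. Credit is never transferred.

```
CREDIT (K, c, κ):
1  probe each link l at 0 and at κ_l
2  loop
3     find x in K and λ that satisfy (5) for the surrogates
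4     compute the weights ω_l;  ω_max ← max_l ω_l
5     if ω_max = 0 return x
6     for each l with ω_l > 0 do
7        add ω_l / ω_max to the credit of the target of l
8        if that credit is at least 1 then
9           if the target is a gap, probe l at its midpoint
10          else probe l at 2·w_l
```
Fig. 1. Algorithm CREDIT

The condition on $\kappa$ makes Line (3) feasible. Every gap has the form $[a,a+\ell]$, where $\ell$ is a power of two that divides $a$. A gap of positive weight has $\ell\ge2$, so all probes are at integers. By (5) and (6), a returned point minimizes $c$ over $K$.

### C. Analysis

Fix a minimizer $x^*$ of the true costs, with a vector $\lambda^*$ as in (5). A gap of link $l$ is *near* if its distance from $x_l^*$ is less than half its length, and is *far* otherwise. For the analysis only, assign to each target $\tau$ of link $l$ the number

$$\beta(\tau)=\begin{cases}3&\tau\text{ is a near gap},\\0&\tau\text{ is a far gap},\\ \max\{0,\ 2x_l^*/w-1\}&\tau\text{ is a wall at }w.\end{cases}$$

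The next lemma shows that targets with positive $\beta$ pay for all the others.

**Lemma 8:** In each iteration, $\sum_l\omega_l\le\sum_l\beta(\tau_l)\,\omega_l$, where the sums are over links of positive weight and $\tau_l$ is the target of $l$.

*Proof:* Put $e_l=(x_l-x_l^*)(\lambda_l-\lambda_l^*)$. Adding the inequalities $\lambda\cdot(x^*-x)\ge0$ and $\lambda^*\cdot(x-x^*)\ge0$ gives $\sum_le_l\le0$. If $\omega_l=0$, then $e_l\ge0$, by (6) and the monotonicity of $\partial c_l$. It therefore suffices to show that every link of positive weight satisfies

$$2e_l\ge(1-\beta(\tau_l))\,\omega_l. \tag{7}$$

Suppose first that the target is a gap $[a,b]$. Then $x_l=a+\theta\ell$ and $\lambda_l=c_l^+(a)+\theta\eta$. There are three cases.

1. If $x_l^*\le a$, then $\lambda_l^*\le c_l^+(a)$, so $e_l\ge(a-x_l^*)\theta\eta\ge0$. This suffices for a near gap. For a far gap, it gives $2e_l\ge\ell\theta\eta\ge\omega_l$.
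2. If $x_l^*\ge b$, then $\lambda_l^*\ge c_l^-(b)$, so $e_l\ge(x_l^*-b)(1-\theta)\eta\ge0$. The same conclusions follow.
3. If $a<x_l^*<b$, then the gap is near and $c_l^+(a)\le\lambda_l^*\le c_l^-(b)$. Both $(x_l-x_l^*)/\ell$ and $(\lambda_l-\lambda_l^*)/\eta$ lie in $[\theta-1,\theta]$. Hence $e_l\ge-\theta(1-\theta)\ell\eta=-\omega_l$, which is (7).

Suppose next that the target is a wall at $w$. Monotonicity gives $(w-x_l^*)(c_l^+(w)-\lambda_l^*)\ge0$. Therefore

$$2e_l\ge2(w-x_l^*)\big(\lambda_l-c_l^+(w)\big)=(2-2x_l^*/w)\,\omega_l,$$

which implies (7). ∎

**Theorem 2:** Algorithm CREDIT terminates with a minimizer of $c$ over $K$. For any minimizer $x^*$, the number of evaluations is at most

$$6n+\sum_l\big(36\log\kappa_l+96\,x_l^*/\kappa_l\big).$$

*Proof:* Consider any finite number of iterations, and let $\mathrm{cr}(\tau)$ be the credit that target $\tau$ has received. An increment is at most one, and a target disappears for good once its credit reaches one. Thus $\mathrm{cr}(\tau)<2$. Each probe in the loop removes a target of credit at least one. By Lemma 8, the number of these probes is at most

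$$\sum_\tau\mathrm{cr}(\tau)\le\sum_\tau\beta(\tau)\,\mathrm{cr}(\tau)\le2\sum_\tau\beta(\tau), \tag{8}$$

where $\tau$ ranges over the targets that received credit.

We bound the last sum for a single link. Its walls are at the points $2^j\kappa_l$, $j\ge0$, so together they contribute at most $4x_l^*/\kappa_l$.

The left end of a near gap of length $\ell$ is a multiple of $\ell$ in the open interval $(x_l^*-3\ell/2,\ x_l^*+\ell/2)$. There are at most two such gaps for each length. If $\ell>\kappa_l$, the left end is not zero, because $\kappa_l$ was probed. It is then at least $\ell$, and nearness forces $\ell<2x_l^*$. The number of possible lengths $\ell\ge2$ is thus at most

$$\log\max\{\kappa_l,2x_l^*\}\le\log\kappa_l+2x_l^*/\kappa_l.$$

Altogether, the link contributes at most $6\log\kappa_l+16x_l^*/\kappa_l$ to $\sum_\tau\beta(\tau)$.

Every iteration that does not return makes a probe, on a link of maximal weight. Hence (8) proves termination. Line (1) makes $2n$ further probes, and each probe takes at most three evaluations. ∎

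It remains to choose the scales, which can be done without looking at the costs.

**Corollary 1:** Let $V(K)=\max_{x\in K}\sum_l\log(1+x_l)$. A minimizer of $c$ over $K$ can be found deterministically with $O(n+V(K))$ evaluations. If $K$ is given by rational inequalities and the costs are rational, the time is polynomial in the size of the inequalities and the bit length of the cost values.

*Proof:* Let $y$ attain $V(K)$. The first-order condition at $y$ gives $\sum_l(1+x_l)/(1+y_l)\le n$ for all $x\in K$. Choose powers of two with $1+y_l\le\kappa_l\le4(1+y_l)$. Then $y\le\kappa$, $\sum_lx_l^*/\kappa_l\le n$ and $\sum_l\log\kappa_l\le2n+V(K)$. Theorem 2 gives the number of evaluations.

Choosing $\kappa$ requires $y$ only to within a small additive constant in each coordinate, which the ellipsoid method provides. The number of iterations is polynomial. In Line (3), $x$ is the solution of a convex quadratic program with one variable per gap, and is computable exactly in polynomial time [8]. The vector $\lambda$ is then found by linear programming. The data of the quadratic program consist only of $K$ and the results of probes, so bit lengths do not compound across iterations. Each credit is a sum of polynomially many rationals of polynomial length. ∎

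### D. Solution to Problem MOPQ

We return to the polytope of a tree. A standard rounding argument removes fractions without further evaluations.

**Lemma 9:** If $x$ minimizes the interpolated cost over $K$, then $x'_{(u,v)}=\lfloor p_v(x)\rfloor-\lfloor p_u(x)\rfloor$ is a feasible partition of the same cost.

*Proof:* For $\rho\in[0,1)$, let $x^\rho_{(u,v)}=\lfloor p_v(x)+\rho\rfloor-\lfloor p_u(x)+\rho\rfloor$. This partition is feasible, as the requirements are integers. Each $x_l^\rho$ is $\lfloor x_l\rfloor$ or $\lceil x_l\rceil$, and its average over $\rho$ is $x_l$. The average of $c(x^\rho)$ is therefore $c(x)$. Since $c(x^\rho)$ is a right-continuous step function of $\rho$ and is never below $c(x)$, it equals $c(x)$ everywhere. Take $\rho=0$. ∎

**Theorem 3:** For every tree and every set of requirements as in Section II, the deterministic and the randomized evaluation complexities of Problem MOPQ are both $\Theta(H)$. For a homogeneous group, they are $\Theta(\sum_l\log(2+D/|T_l|))$. For rational costs, the upper bound is attained in polynomial time.

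*Proof:* The lower bound is Theorem 1. For the upper bound, note that some optimal partition is tight, since costs are nonincreasing. It allocates at least $D_v-\bar D_u$ to each leaf $l=(u,v)$. Allocate this amount in advance: replace the requirement $D_v$ by $\bar D_u$, and the cost $c_l(x)$ by $c_l(x+D_v-\bar D_u)$. An optimum of the new instance, shifted back, is optimal for the original.

In the new polytope $K'$, the constraints on inner links are unchanged, and each leaf $(u,v)$ receives at most $\bar D_u$. Hence $V(K')\le H_{\rm in}+H_{\rm leaf}$. Corollary 1 and Lemma 9 give an optimal partition with $O(H)$ evaluations. Lemma 1 gives the homogeneous form. ∎

## V. Extensions

### A. Dynamic Implementation

When costs change, the previous partition may be close to a new optimum. The dynamic schemes of [9] exploit this, with work that grows linearly with the distance to be covered. For evaluations, a logarithmic dependence is attainable and cannot be improved in general.

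**Theorem 4:** Suppose we are given a feasible partition $x^0$ at an unknown $\ell_1$-distance $\varphi$ from an optimal one. Then $O(n\log(2+\varphi/n))$ evaluations suffice to solve MOPQ. On a homogeneous tree of depth two with $n\le\varphi\le nD$, this many are necessary, even for randomized algorithms that are told that the distance is at most $\varphi$.

*Proof:* Continue each cost linearly beyond both ends of its domain. Introduce variables $a,b\in[0,D]^n$, constrained by $x^0+a-b\in K$, with the $2n$ convex costs $c_l(x_l^0+a_l)$ and $c_l(x_l^0-b_l)$. Convexity gives

$$c_l(x_l^0+a_l)+c_l(x_l^0-b_l)\ge c_l(x_l^0+a_l-b_l)+c_l(x_l^0),$$

with equality when $a_lb_l=0$. Every minimizer $(a,b)$ therefore yields a minimizer $x^0+a-b$ of $c$, which Lemma 9 rounds. Moreover, some minimizer $(a,b)$ has coordinate sum $\varphi$.

With all scales equal to $\kappa$, Theorem 2 bounds the evaluations by $C(n\log2\kappa+\varphi/\kappa)$, for an absolute constant $C$. Try $\kappa=2,4,16,256,\dots$, abandoning a run that exceeds $Cn(1+\log2\kappa)$ evaluations. Every completed run is correct, and a run with $\kappa\ge\varphi/n$ completes. Since $\log\kappa$ doubles each time, the budgets sum to $O(n\log(2+\varphi/n))$.

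For the lower bound, let $x^0$ allocate zero to $r$ and $D$ to each leaf. Apply Lemma 2 with $g_r=0$ and an $(n-1,d)$-system on the leaves, where $d=\lfloor\log(1+\varphi/n)\rfloor\ge1$. The optimum has $x_r=z\le D$ and lies at distance $nz\le\varphi$ from $x^0$. By Lemma 4, finding it requires $(n-1)d/8$ evaluations. ∎

### B. General Constraints

**Corollary 2:** Let $K=\{x\ge0:Ax\le b\}$ be a nonempty subset of $[0,U]^n$, where $A$ is totally unimodular, $b$ is integral and $U\ge2$ is an integer. A sum of finite convex functions $c_l:\{0,\dots,U\}\to\mathbb R$, one for each coordinate, can be minimized over the integer points of $K$ with $O(n\log U)$ evaluations. This is optimal in the worst case.

*Proof:* Corollary 1 gives a minimizer $x$ of the interpolated cost. On $K\cap\prod_l[\lfloor x_l\rfloor,\lceil x_l\rceil]$ this cost is linear, and $2n$ evaluations determine it. That polytope is integral, so an optimal vertex solves the integer problem. Optimality follows from Lemma 4 with $K=[0,U]^n$. ∎

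The corollary covers convex cost flows with bounded capacities in arbitrary networks.

## VI. Conclusions

We determined the number of evaluations needed for optimal delay partitioning with convex costs, on each tree and for both homogeneous and heterogeneous groups. In the homogeneous case, a link at the top of a sub-tree of $h$ links accounts for $\log(2+D/h)$ evaluations, up to a constant factor in the total. The multicast bound of [9] can thus be brought down to $O(n\log(2+D))$ evaluations, but in general not to the unicast bound.

Two questions are not addressed by our results. Algorithm CREDIT solves a quadratic program in each iteration, and we do not know whether running time $O(H)$ is attainable. Also, our hard instances use costs of $O(\log^2(nD))$ bits, and randomized algorithms may do better when costs have only $O(\log(nD))$ bits.

## Appendix

*Proof of Lemma 1:* Write $h_l=|T_l|$ and $\Lambda=\sum_{l\text{ inner}}\log(1+D/h_l)$. We show that $|H_{\rm in}-\Lambda|\le n\log e$.

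For $x\in K$, we have $\sum_lx_lh_l=\sum_{v\ne s}p_v(x)\le nD$, an inequality noted in [9, Section IV-E]. Since $1+x_l\le(1+D/h_l)(1+x_lh_l/D)$,

$$\sum_{l\text{ inner}}\log(1+x_l)\le\Lambda+\frac{\log e}{D}\sum_lx_lh_l\le\Lambda+n\log e.$$

Conversely, let $\pi_l$ be the product of $1-1/h_f$ over the links $f$ strictly above $l$, and put $y_l=\pi_lD/h_l$. By induction from the source, the delay remaining after link $l$ is $D\pi_l(1-1/h_l)\ge0$. Hence $y\in K$. As $0<\pi_l\le1$, we have $1+y_l\ge\pi_l(1+D/h_l)$, and

$$\sum_{l\text{ inner}}\ln\pi_l\ \ge\ \sum_l\ln\pi_l=\sum_{f\text{ inner}}(h_f-1)\ln(1-1/h_f)\ \ge\ -n.$$

Thus $H_{\rm in}\ge\Lambda-n\log e$.

Both $H_{\rm in}$ and $\Lambda$ are nonnegative, so $n+H_{\rm in}=\Theta(n+\Lambda)$. Each leaf has $h_l=1$ and contributes $\log(1+D)$ to $H_{\rm leaf}$. Therefore

$$H=\Theta\Big(n+\sum_l\log(1+D/h_l)\Big)=\Theta\Big(\sum_l\log(2+D/h_l)\Big).\qquad∎$$
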